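# ONE NESTED FAMILY FOR ALL HARD BUDGETS: THE SHARP PRICE UNDER LOG-CONCAVE OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget-first robust control deploys the largest member of a nested family of uncertainty sets whose certificate fits a hard budget. The family is normally trained for one budget and one decision set. We ask how much is lost if a single family must serve all of them. For linear losses and log-concave outcomes in $\mathbb R^q$, one family attains failure risk at most $\alpha^\star+\frac{q-1}{2q}(\alpha^\star)^2+O((\alpha^\star)^{5/2})$ on every task, where $\alpha^\star$ is the oracle risk of that task. The remainder is uniform in dimension, and no family improves the coefficient in the worst case. Without symmetry, earlier estimates give $(e-1)\alpha^\star$. The proof uses a new convexity theorem: $(1-w)\mathrm{VaR}_\alpha+w\,\mathrm{CVaR}_\alpha$ is convex in the decision for every log-concave law exactly when $3\alpha/(2+\alpha)\le w\le3$.

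## 1 INTRODUCTION

A hard deployment budget limits the loss certificate attached to each decision. Budget-First Conformal Robustness Control (BCRC; Anonymous, 2027) enforces such a limit by moving along a nested family of uncertainty sets until the certificate fits. Its benchmark is the oracle risk $\alpha^\star$, the least failure probability of any budget-feasible decision. Its oracle inequality contains a family approximation gap and a slack between the budget-induced level and the actual risk. Neither is quantified for continuous outcomes.

For a single task, a family can be built around the oracle decision. A forecaster, however, may have to publish one family before users choose their budgets and decision sets. Robust certificates are convex in the decision, whereas loss quantiles need not be, so some loss is unavoidable. The question is how large it must be.

We determine this loss to leading order for log-concave outcomes. We first find the least admixture of conditional value-at-risk (CVaR) that makes value-at-risk (VaR) convex. It gives an explicit family for which the budget-induced level, the deployed risk and the oracle risk agree to first order. We then show that halfspace-depth regions attain the optimal second-order coefficient.

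## 2 RELATED WORK

**Uncertainty sets and chance constraints.** Bertsimas et al. (2018) characterize valid uncertainty sets through convex majorants of VaR. The standard majorant is CVaR (Nemirovski & Shapiro, 2006). Farzaneh & Simeone (2026) use nested sets to certify one action at several levels. Here the action changes with the task and only the family is shared.

**Floating bodies.** For symmetric log-concave laws, VaR is convex at tail levels below $1/2$, so nothing is lost (Meyer & Reisner, 1991; Bobkov, 2010). Convexity fails for a triangle; see Nagy et al. (2019). The closest results without symmetry compare CVaR sets with depth regions (Huang et al., 2019; Molchanov & Turin, 2021). They rest on the fact that a log-concave loss exceeds its $\mathrm{CVaR}_\alpha$ with probability between $\alpha/e$ and $(1-1/e)\alpha$. This gives deployed risk at most $(e-1)\alpha^\star$ when $\alpha^\star<1/e$. Pafis (2026) covers the complement of a depth region by few halfspaces of small mass. Our problem requires a bound on *every* halfspace that misses the region.

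**Proof ideas.** We use the convex body of Ball (1988) and the second variation of VaR studied by Gouriéroux et al. (2000). Our two-coordinate perturbation is borrowed from pipage rounding (Ageev & Sviridenko, 2004). As in Jung's theorem, it turns pairwise bounds into a factor $1-1/n$.

## 3 A TASK-INDEPENDENT NESTED FAMILY

### 3.1 Problem Setup

**Tasks.** We condition on the input $X=x$ and suppress it. The outcome $Y\in\mathbb R^q$ has a log-concave density, the loss is $y^\top z$, and the deployment cost is the certificate. A *task* consists of a budget $T\in\mathbb R$ and a nonempty compact decision set $\mathcal Z\subset\mathbb R^q$, which need not be convex. Its oracle risk is
$$\alpha^\star=\inf_{z\in\mathcal Z}\mathbb P(Y^\top z>T).$$

**Budget-induced rule.** A *nested family* consists of nonempty compact sets $\mathcal U_\alpha$, decreasing in $\alpha\in(0,1]$. It may depend on the law of $Y$, but not on the task. Write $h_\alpha(z)=\max_{y\in\mathcal U_\alpha}y^\top z$. We require $h_\alpha=\sup_{\beta>\alpha}h_\beta$ for $\alpha<1$, and use this formula to define $h_0$.

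A level is feasible if $\min_{\mathcal Z}h_\alpha\le T$. If any level is feasible, compactness gives a smallest one, $\bar\alpha$. The rule deploys any minimizer $z$ of $h_{\bar\alpha}$ with certificate $r=h_{\bar\alpha}(z)$. Its risk is
$$R=\mathbb P(Y^\top z>r)\ge\alpha^\star.$$
If no level is feasible, we set $\bar\alpha=R=1$.

### 3.2 Convexifying Value-at-Risk

Let $\mathrm{VaR}_\alpha(z)$ be the upper $\alpha$-quantile of $Y^\top z$, and let
$$\mathrm{CVaR}_\alpha(z)=\mathrm{VaR}_\alpha(z)+\alpha^{-1}\mathbb E\big(Y^\top z-\mathrm{VaR}_\alpha(z)\big)_+.$$

**Theorem 3.1 (Sharp convexification).** *Fix $\alpha\in(0,1)$. The function $(1-w)\mathrm{VaR}_\alpha+w\,\mathrm{CVaR}_\alpha$ is convex for every log-concave density in every dimension if and only if*
$$w_\alpha:=\frac{3\alpha}{2+\alpha}\le w\le3.$$

Denote the mixture with weight $w_\alpha$ by $\rho_\alpha$, and put $\rho_1(z)=\mathbb EY^\top z$. Since $\rho_\alpha$ is convex and positively homogeneous, it is the support function of
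$$\mathcal M_\alpha=\{y:\ y^\top z\le\rho_\alpha(z)\text{ for all }z\}.$$

**Theorem 3.2 (Level and risk).** *The sets $\mathcal M_\alpha$ form a nested family. On every task,*
$$\bar\alpha-\tfrac32\bar\alpha^2\ \le\ \bar\alpha\exp\Big(-\frac{3\bar\alpha}{2+\bar\alpha}\Big)\ \le\ \alpha^\star\ \le\ R\ \le\ \bar\alpha .$$

Applied at each input, with measurable choices, this family satisfies BCRC's training constraint $\mathbb P(\text{failure})\le\mathbb E\bar\alpha(X)$ at all budgets at once. Its training objective $\mathbb E\bar\alpha(X)$ exceeds the marginal oracle risk by at most $\frac32\mathbb E[\bar\alpha(X)^2]$. For example, $\alpha^\star=5\%$ gives $R\le5.42\%$ in any dimension, against $8.6\%$ from the factor $e-1$.

**Remark 3.3 (Standard families lose at first order).** Let $Y_1$ be standard exponential and $Y_2$ be independent and uniform on $[0,1]$. Take $T=1$ and $\eta\downarrow0$.

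- For the CVaR sets, the decision set $\{e_2/(1-a/2),\ (1+\eta)e_1/(1-\log a)\}$ gives $R=a/2$ and $\alpha^\star\to a/e$, however small $a$ is.
- For mean-centered ellipsoids of a fixed shape, take the member with $h(e_2)=1$ and put $b=h(e_1)$. The decision set $\{e_1/b,\ (1+\eta)e_2\}$ gives $R=e^{-b}$ and $\alpha^\star\le\eta$.

## 4 THE SHARP PRICE OF A SINGLE FAMILY

The price is governed by an inequality for sums. Let $\Psi_n(\delta)$ be the supremum of $\mathbb P(V_1+\dots+V_n>0)$ over log-concave random vectors $V$, possibly degenerate, with $\mathbb P(V_i>0)\le\delta$ for all $i$.

**Theorem 4.1 (Sum inequality).** *There is an absolute constant $C$ such that, for $n\ge2$ and $0<\delta\le1/e$,*
$$\delta+\frac{n-1}{2n}\delta^2\ <\ \Psi_n(\delta)\ \le\ \delta+\frac{n-1}{2n}\delta^2+C\delta^{5/2}.$$
*Moreover, $\Psi_2(\delta)=\delta+\frac14\big(1-\sqrt{1-2\delta}\big)^2$.*

The halfspace-depth regions are $\mathcal D_\alpha=\{y:y^\top z\le\mathrm{VaR}_\alpha(z)\text{ for all }z\}$.

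**Theorem 4.2 (Price of a single family).** *Let $q\ge2$.*

*(a) For every log-concave density, the sets $\mathcal D_{\min\{\alpha,1/e\}}$ form a nested family. On every task with $\alpha^\star<1/e$,*
$$R\le\Psi_q(\alpha^\star)\le\alpha^\star+\frac{q-1}{2q}(\alpha^\star)^2+C(\alpha^\star)^{5/2}.$$

*(b) Let $Y$ be uniform on $\{y\ge0:\sum_iy_i\le1\}$. For every nested family and every $\varepsilon>0$, some task has $0<\alpha^\star<\varepsilon$ and*
$$R>\alpha^\star+\frac{q-1}{2q}(\alpha^\star)^2 .$$
*Its decision set is a segment or a point, and the inequality holds under any tie-breaking.*

For two assets, as in BCRC's synthetic experiment, an oracle risk of $5\%$ therefore gives $R\le5.07\%$.

**Remark 4.3 (Model error).** Suppose the depth regions come from a log-concave model whose halfspace probabilities are within $\Delta$ of an arbitrary true law. Applying part (a) to the model gives $R\le\Psi_q(\alpha^\star+\Delta)+\Delta$ whenever $\alpha^\star+\Delta<1/e$.

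## 5 CONCLUSION

Under log-concavity, training a separate family for each budget and decision set can improve the failure risk only at second order. The sharp worst-case coefficient is $(q-1)/(2q)$, which stays below $1/2$ in every dimension.

## A LIMITATIONS

The results are population statements for linear losses and log-concave conditional laws. They control deployment failure, not set coverage. We do not compute the constant $C$ or give an algorithm for depth regions. For $n\ge3$ we determine $\Psi_n$ only through second order. We conjecture, but have not proved, that the simplex example in Appendix D.2 is exactly extremal.

## B PRELIMINARIES

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. We use the following published facts.

- **(F1)** Marginals of log-concave functions are log-concave. So are the distribution and survival functions of a log-concave variable (Prékopa, 1973). If that variable has density $f$ and distribution function $\Phi$, then $f\circ\Phi^{-1}$ is concave (Bobkov, 1996).
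- **(F2)** A log-concave variable satisfies $\mathbb P(V\ge\mathbb EV)\ge1/e$ (Grünbaum's inequality; Lovász & Vempala, 2007).
- **(F3)** A centered log-concave density on $\mathbb R^k$ satisfies $f(0)\ge e^{-k}\sup f$ (Fradelizi, 1997).
- **(F4)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|x|}$ (Kim & Samworth, 2016). With (F2), it follows that a log-concave variable of variance $\sigma^2$ has $\mathbb P(V\ge\mathbb EV+c\sigma)\ge1/4$ and $\mathbb E(V-\mathbb EV)^4\le C\sigma^4$.
- **(F5)** For a positive log-concave density $f$ on $\mathbb R^2$, not necessarily even, $N(x)=\big(2\int_0^\infty rf(rx)\,dr\big)^{-1/2}$ is convex (Ball, 1988; Brazitikos et al., 2014, §2.5). By polar coordinates, the probability of any cone at the origin equals its area inside *Ball's body* $\{N\le1\}$.

Call a log-concave vector *regular* if its density is positive and of Schwartz class. Surjective affine maps preserve regularity. Conditioning on a large ball and adding small Gaussian noise approximates any log-concave vector by regular ones, in distribution and with uniform integrability.

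### B.1 Mean deviation

**Lemma B.1.** *A centered log-concave variable $D$ satisfies $(\mathbb E|D|)^2\le\frac34\mathbb ED^2$.*

*Proof.* Assume $D$ is nondegenerate. Write $D=Q(U)$, with $U$ uniform on $(-1,1)$ and $Q$ increasing. By (F1), $Q'$ is the reciprocal of a positive concave function, so it is convex. Let $Q(b)=0$. Replacing $D$ by $-D$ if necessary, (F2) gives $0\le b\le1-2/e<0.27$.

The orthogonal projection of $\operatorname{sgn}(u-b)$ onto quadratic polynomials is
$$\psi(u)=-b+\tfrac32(1-b^2)u+\tfrac54b(1-b^2)(3u^2-1).$$
It satisfies $\operatorname{Var}\psi(U)=\frac34(1-b^2)^2(1+\frac53b^2)\le\frac34$.

Consider the residual $\chi(u)=\operatorname{sgn}(u-b)-\psi(u)$. On $[-1,b)$ it is concave and starts at $(1-b)(\frac12-b-\frac52b^2)>0$. On $(b,1]$ it is decreasing. Since it is orthogonal to quadratics, it has at least three sign changes. Its signs are therefore $+,-,+,-$, with changes at points $b_1<b<b_2$.

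Let $P$ be the quadratic interpolating $Q$ at these points. The third divided differences of $Q$ are nonnegative because $Q'$ is convex. Hence $Q-P$ has weak signs $-,+,-,+$, and $\mathbb E[Q\chi]=\mathbb E[(Q-P)\chi]\le0$. Thus
$$\mathbb E|D|\le\mathbb E[Q\psi]\le\big(\mathbb ED^2\cdot\operatorname{Var}\psi\big)^{1/2}.\qquad\square$$

### B.2 Rotating a halfplane

For a regular pair $(S,D)$ with density $f$, define $g(\theta)=\mathbb P(S+\theta D>0)$ and the *fluxes*
$$\Lambda_\pm(\theta)=\int_0^\infty rf(\mp r\theta,\pm r)\,dr=\pm\frac{d}{d\theta}\mathbb P(S+\theta D>0,\ \pm D>0).$$
Then $g'=\Lambda_+-\Lambda_-$ and $\Lambda_\pm(0)=f_S(0)\,\mathbb E[D_\pm\mid S=0]$.

**Lemma B.2 (Curvature bound).** *Let $\Lambda=\max_\pm\Lambda_\pm(0)$ and $W_\pm=\mathbb P(S\le0,\pm D>0)$. Then*
$$-g''(0)\le\frac{8\Lambda^2}{1-g(0)}+\frac{2\Lambda|g'(0)|}{\min\{W_+,W_-\}}.$$

*Proof.* Put $A_\pm=\mp\Lambda_\pm'(0)/(2\Lambda_\pm(0))$. By (F5), $\Lambda_\pm^{-1/2}$ is convex. If $A_\pm>0$, its tangent at zero gives
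$$W_\pm=\int_0^\infty\Lambda_\pm(\pm t)\,dt\le\int_0^\infty\frac{\Lambda\,dt}{(1+A_\pm t)^2}=\frac{\Lambda}{A_\pm}.$$
So $A_\pm\le\Lambda/W_\pm$ in all cases.

Replacing $D$ by $D+\sigma S$ changes the fluxes near zero to $(1+\sigma\theta)^{-2}\Lambda_\pm(\theta/(1+\sigma\theta))$. This preserves $\Lambda$ and changes $A_\pm$ to $A_\pm\pm\sigma$. By continuity, some $\sigma$ makes both new values of $W_\pm$ equal to $(1-g(0))/2$. Hence $A_++A_-\le4\Lambda/(1-g(0))$.

If $\Lambda_+(0)\ge\Lambda_-(0)$, the claim follows from
$$-\tfrac12g''(0)=\Lambda_-(0)(A_++A_-)+|g'(0)|A_+.$$
The other case is symmetric. $\square$

## C PROOFS FOR THE TASK-INDEPENDENT FAMILY

### C.1 Proof of Theorem 3.1

*Sufficiency.* By adding an independent coordinate and approximating, we may assume that $q\ge2$ and $Y$ is regular. By continuity, it suffices to prove convexity along lines $z+\theta d$ with $z,d$ linearly independent. Put
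$$S=Y^\top z-\mathrm{VaR}_\alpha(z),\qquad D=Y^\top d-\mathbb E[Y^\top d\mid S=0],\qquad F=f_S(0).$$
Let $t(\theta)$ be the upper $\alpha$-quantile of $S+\theta D$, and let $\Gamma(\theta)=\alpha t(\theta)+\mathbb E(S+\theta D-t(\theta))_+$. Along the line, the mixture equals $(1-w)t+w\Gamma/\alpha$ plus an affine function.

Since $g'(0)=0$, implicit differentiation gives $t'(0)=0$ and $t''(0)=g''(0)/F$. Also $\Gamma'(\theta)=\mathbb E[D;\,S+\theta D>t(\theta)]$, so $\Gamma''(0)=F\,\mathbb E[D^2\mid S=0]$. Lemma B.1, applied to the conditional law of $D$, gives
$$8\Lambda^2=2F^2\big(\mathbb E[|D|\mid S=0]\big)^2\le\tfrac32F\,\Gamma''(0).$$
Applying Lemma B.2 to $(S,D)$ and to $(-S,-D)$ yields
$$-\frac{3\Gamma''(0)}{2(1-\alpha)}\le t''(0)\le\frac{3\Gamma''(0)}{2\alpha}.$$
The left inequality proves convexity at $w=w_\alpha$, and the right one proves it at $w=3$. Intermediate weights give convex combinations of these two functions.

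*Necessity.* Let $Y$ be uniform on $\{y\ge0:y_1+y_2\le1\}$. Near $z=(1,1)$ we have $\mathrm{VaR}_\alpha(z)=\sqrt{(1-\alpha)z_1z_2}$, and the mixture equals
$$\frac w\alpha\,\mathbb EY^\top z+\Big(1-\frac w{w_\alpha}\Big)\sqrt{(1-\alpha)z_1z_2}.$$
Near $z=(-1,-1)$ it equals $(w/3-1)\sqrt{\alpha z_1z_2}$. In both neighborhoods $\sqrt{z_1z_2}$ is concave and not affine. Convexity therefore forces $w_\alpha\le w\le3$. $\square$

### C.2 Proof of Theorem 3.2

For $z\ne0$,
$$\partial_\alpha\rho_\alpha=(1-w_\alpha)\,\partial_\alpha\mathrm{VaR}_\alpha-\frac{3}{(2+\alpha)^2}\,\mathbb E(Y^\top z-\mathrm{VaR}_\alpha)_+\le0,$$
and $\rho_\alpha\to\rho_1$ as $\alpha\uparrow1$. So the sets form a nested family. The inequality $\rho_\alpha\ge\mathrm{VaR}_\alpha$ gives $R\le\bar\alpha$.

Let $H$ be the survival function of $Y^\top z$. Conditionally on $Y^\top z\ge\mathrm{VaR}_\alpha$, the variable $H(Y^\top z)$ is uniform on $(0,\alpha)$. Jensen's inequality for the concave function $\log H$ gives $\log H(\rho_\alpha)\ge(1-w_\alpha)\log\alpha+w_\alpha(\log\alpha-1)$. That is,
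$$\mathbb P\big(Y^\top z\ge\rho_\alpha(z)\big)\ge\alpha e^{-w_\alpha}.\tag{1}$$
This also holds for $z=0$. If $0<\alpha<\bar\alpha$, every $z\in\mathcal Z$ has $\rho_\alpha(z)>T$, so $\alpha^\star\ge\alpha e^{-w_\alpha}$. Let $\alpha\uparrow\bar\alpha$, and use $e^{-w_\alpha}\ge1-\frac32\alpha$. $\square$

## D PROOFS FOR THE SHARP PRICE

### D.1 Upper bound in Theorem 4.1

Any upper bound that is continuous in $\delta$ need only be proved for regular vectors. Indeed, apply it to regular approximations of $V-\epsilon\mathbf 1$, use the portmanteau theorem, and let $\epsilon\downarrow0$. By enlarging $C$, we may also assume that $\delta$ is below a small absolute constant.

By (F2), $\mathbb EV_i<0$. Rescale each coordinate so that $\mathbb EV_i=-1$. It now suffices to bound
$$G(\lambda)=\mathbb P\Big(\sum_i\lambda_iV_i>0\Big)$$
on the probability simplex. Choose $a$ with $ae^{-w_a}=\delta$. For the vector $V$, inequality (1) gives $\rho_a(e_i)\le0$. Theorem 3.1 then gives $\mathrm{VaR}_a(\lambda)\le\rho_a(\lambda)\le0$. Hence
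$$G(\lambda)\le a=\delta+O(\delta^2)\quad\text{on the simplex.}\tag{2}$$

**Step 1: a penalized maximum.** Let $\kappa=(1+M\sqrt\delta)\delta^2$, where the absolute constant $M$ is chosen at the end. Take $\delta$ so small that $\kappa\le2\delta^2$. No implicit constant below depends on $M$. We claim that
$$G(\lambda)+\tfrac\kappa2|\lambda|^2\le\delta+\tfrac\kappa2.\tag{3}$$
Since $|\lambda|^2\ge1/n$, this proves the upper bound.

Suppose that (3) fails, and let $\lambda$ maximize its left side. Then $p:=G(\lambda)>\delta$, so $\lambda$ has two positive coordinates $i,j$. Put
$$S=\sum_k\lambda_kV_k,\qquad D=V_i-V_j,\qquad F=f_S(0).$$
The pair $(S,D)$ is regular, with $\mathbb ES=-1$ and $\mathbb ED=0$. We use the notation of Appendix B.2 for this pair.

The function $G$ is homogeneous of degree zero, and $\partial_kG=F\,\mathbb E[V_k\mid S=0]$. First-order optimality therefore gives $\partial_kG=\kappa(|\lambda|^2-\lambda_k)$ whenever $\lambda_k>0$. Together with second-order optimality along $e_i-e_j$, this yields
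$$\big|F\,\mathbb E[V_k\mid S=0]\big|\le\kappa\ \ (k=i,j),\qquad|g'(0)|\le2\kappa,\qquad-g''(0)\ge2\kappa.\tag{4}$$
We will show that $\Lambda\le\delta/2+O(\delta^{3/2})$, and obtain a contradiction from Lemma B.2.

**Step 2: the section satisfies $F\ge c$.** Let $\sigma^2=\mathbb ED^2$ and $m_\pm(s)=\int u_\pm^2f_{S,D}(s,u)\,du$. We have $m_+'(0)+m_-'(0)=-g''(0)>0$. After exchanging $i$ and $j$ if necessary, $m_+'(0)>0$. Since $m_+$ is log-concave, $m_+(s)\le m_+(0)$ for all $s\le0$.

We have $\mathbb P(S\le-1)\le1-1/e$ and $\mathbb P(S\le0)\ge0.9$. Log-concavity gives $\mathbb P(S\le-t)\le(3/4)^t$ for $t\ge1$. By (F4) and Cauchy–Schwarz,
$$t\,m_+(0)\ge\mathbb E[D_+^2;\,-t\le S\le0]\ge c\sigma^2-C\sigma^2\big(p+(3/4)^t\big)^{1/2}.$$
Taking $t$ to be a large constant shows that $m_+(0)\ge c\sigma^2$.

Choose isotropic coordinates $\eta$ for $(S,D)$ with $\eta_1=b(S+1)$ and $b>0$. Then $|D|\le\sigma|\eta|$, so (F4) gives, uniformly in $b$,
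$$\int u^4f_{S,D}(0,u)\,du\le C\sigma^4\,b\int(b^2+v^2)^2e^{-c\sqrt{b^2+v^2}}\,dv\le C\sigma^4.$$
By Cauchy–Schwarz, $m_+(0)^2\le CF\sigma^4$. Thus $F\ge c$.

The tangent bound $\mathbb P(S>t)\le pe^{-Ft/p}$ for the log-concave survival function now gives
$$\mathbb ES_+\le p^2/F=O(\delta^2).\tag{5}$$

**Step 3: halfspace masses are nearly linear on cones.** Let $\xi\in\mathbb R^k$, $k\le3$, list a basis of the linear span of $S+1$, $V_i+1$ and $V_j+1$, with $\xi_1=S+1$. This vector is centered and regular; call its density $f$. Let $\nu$ be the measure with density $f$ on $\Sigma=\{\xi_1=1\}$. Its total mass is $F$.

Write points with $\xi_1>0$ as $x/\tau$, where $x\in\Sigma$ and $\tau>0$. In these coordinates the density is $J_x(\tau)=\tau^{-k-1}f(x/\tau)$. For $0<t\le1$, log-concavity and (F3) give
$$f(t\xi)\ge f(\xi)^tf(0)^{1-t}\ge e^{-k(1-t)}f(\xi)\ge t^kf(\xi).$$
Since $2k+1\le7$, it follows that
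$$\tau\mapsto\tau^7J_x(\tau)\ \text{ is nondecreasing.}\tag{6}$$

Fix $\theta\in[0,1]$, and regard $L=L_\theta:=V_j+\theta D$ as an affine function of $\xi$. The function $L+1$ is linear. So $L(x/\tau)>0$ exactly when $\tau<1+L(x)$, while $S(x/\tau)>0$ exactly when $\tau<1$.

We first bound $\int L^2d\nu$. By (4), $\int L\,d\nu=O(\delta^2)$. By (2) and (6),
$$2^{-7}\int\min\{L_+,1\}\,d\nu\le\mathbb P(L>0)=O(\delta).$$
Under $\nu/F$, the variable $L$ is log-concave, with mean $\mu=O(\delta^2/F)$ and some standard deviation $s$. By (F4), $\min\{\mu+cs,1\}\le C\delta/F$. The right side is below $1$ by Step 2. Hence $s=O(\delta/F)$ and
$$\int L^2\,d\nu=O(\delta^2/F)=O(\delta^2).\tag{7}$$

For a Borel set $A\subset\Sigma$, let $\widehat A=\{x/\tau:x\in A,\ \tau>0\}$ and
$$\Delta(A)=\mathbb P(L>0,\ \xi\in\widehat A)-\mathbb P(S>0,\ \xi\in\widehat A)-\int_AL\,d\nu.$$
On a ray with $L(x)\ge0$, replacing $S$ by $L$ gains mass. By (6), the gain is at least
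$$f(x)\int_1^{1+L(x)}\tau^{-7}d\tau\ge f(x)\big(L(x)-\tfrac72L(x)^2\big).$$
On a ray with $L(x)<0$, mass is lost. For $\tau\le1$, (6) gives $J_x(\tau)\le f(x)+(1-\tau^7)J_x(\tau)$, and $1-\tau^7\le7(1/\tau-1)=7S$. So the loss is at most
$$f(x)|L(x)|+7\int_0^1S(x/\tau)\,J_x(\tau)\,d\tau.$$
Integrating over $A$ and using (5) and (7), we obtain
$$\Delta(A)\ge-\tfrac72\int L^2d\nu-7\,\mathbb ES_+\ge-C\delta^2.$$
On the other hand, (2), (4) and $p>\delta$ give
$$\Delta(A)+\Delta(\Sigma\setminus A)+\mathbb P(L>0,\ \xi_1\le0)=\mathbb P(L>0)-p-\int L\,d\nu\le C\delta^2.$$
Each of the three terms on the left is therefore $O(\delta^2)$ in absolute value.

Since $D$ is linear in $\xi$, the sets $\{\pm D>0\}$ are cones. Taking $A=\Sigma\cap\{\pm D>0\}$ gives, uniformly in $\theta\in[0,1]$,
$$\mathbb P(L_\theta>0,\ \pm D>0)=B_\pm\pm\theta\Lambda_\pm(0)+O(\delta^2),\tag{8}$$
where $B_\pm$ does not depend on $\theta$.

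**Step 4: the flux is at most half the mass.** Let $\widetilde\Lambda_\pm$ be the fluxes of the regular pair $(V_j,D)$. By (4), both $\Lambda_\pm(0)$ equal $\Lambda+O(\delta^2)$. So (8) says that
$$\int_\theta^{\theta'}\widetilde\Lambda_\pm=(\theta'-\theta)\Lambda+O(\delta^2)\qquad(0\le\theta\le\theta'\le1).$$
Hence there are $\theta_1\in[0,\sqrt\delta]$ and $\theta_2\in[1-\sqrt\delta,1]$ such that $\widetilde\Lambda_+(\theta_1)$ and $\widetilde\Lambda_-(\theta_2)$ are both at least $\Lambda-O(\delta^{3/2})$.

Split the event $\{L_{\theta_2}>0\}$ into two sectors. The sector $\{L_{\theta_2}>0\ge L_{\theta_1}\}$ has probability $\int_{\theta_1}^{\theta_2}\widetilde\Lambda_+=(\theta_2-\theta_1)\Lambda+O(\delta^2)$. The sector $\{L_{\theta_1}>0,\ L_{\theta_2}>0\}$ is spanned, in the $(V_j,D)$ plane, by
$$\sqrt{2\widetilde\Lambda_+(\theta_1)}\,(-\theta_1,1)\quad\text{and}\quad\sqrt{2\widetilde\Lambda_-(\theta_2)}\,(\theta_2,-1).$$
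Both points lie in Ball's body. By (F5), this sector has probability at least the area of the triangle they form with the origin, namely $(\theta_2-\theta_1)\big(\widetilde\Lambda_+(\theta_1)\widetilde\Lambda_-(\theta_2)\big)^{1/2}$. Adding the two sectors and using (2),
$$(\theta_2-\theta_1)\big(2\Lambda-O(\delta^{3/2})\big)\le\delta+O(\delta^2).$$
Since $\theta_2-\theta_1\ge1-2\sqrt\delta$, we get $\Lambda\le\delta/2+O(\delta^{3/2})$.

**Step 5: the contradiction.** By (F2), $W_\pm\ge1/e-p\ge1/4$. Lemma B.2 and (4) give
$$2\delta^2+2M\delta^{5/2}=2\kappa\le-g''(0)\le\frac{8\Lambda^2}{1-p}+16\kappa\Lambda\le2\delta^2+O(\delta^{5/2}).$$
This is false for a large absolute constant $M$. So (3) holds. $\square$

### D.2 Lower bound and the planar case in Theorem 4.1

Let $Y$ be uniform on $\{y\in\mathbb R^n:y\ge0,\ \sum_iy_i\le1\}$, and let $0<t<1/(n+1)$. Define vectors $z^{(1)},\dots,z^{(n)}$ by
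$$z^{(i)}_i=\frac{1-t}{1-nt},\qquad z^{(i)}_j=\frac{1-(n+1)t}{1-nt}\quad(j\ne i).$$
Their average is $\mathbf 1$. The halfspace $\{y^\top z^{(i)}>1-t\}$ cuts off the vertex $e_i$. It contains a fraction $nt$ of the edge from $e_i$ to $0$, and a fraction $1-t$ of every other edge at $e_i$. Its probability is therefore
$$\delta_t=nt(1-t)^{n-1}.$$
As $t$ varies, $\delta_t$ takes every value in $(0,1/e]$. By the binomial theorem,
$$\mathbb P(Y^\top\mathbf 1>1-t)=1-(1-t)^n\ge\delta_t+\binom n2t^2(1-t)^{n-2}>\delta_t+\frac{n-1}{2n}\delta_t^2.\tag{9}$$
Taking $V_i=Y^\top z^{(i)}-(1-t)$ proves the lower bound.

For $n=2$, this example gives $\Psi_2(\delta_t)\ge\delta_t+t^2$. To prove the reverse inequality, take $V$ regular and replace its law by the uniform law on Ball's body. This preserves the probability of every halfplane through the origin. Put $\alpha=2t/(1-t)$, so that $w_\alpha=3t$.

Let $H$ be the survival function of a nonzero linear functional of the new vector. By the Brunn–Minkowski inequality, both $\sqrt H$ and $\sqrt{1-H}$ are concave on the support. Jensen's inequality, used as in (1), gives
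$$\sqrt{H(\rho_\alpha)}\ge(1-3t)\sqrt\alpha+2t\sqrt\alpha=\sqrt{\delta_t},$$
$$\sqrt{1-H(\rho_\alpha)}\ge(1-3t)\sqrt{1-\alpha}+\frac{2t}{\alpha}\big(1-(1-\alpha)^{3/2}\big)=1-t.$$
If $\mathbb P(V_i>0)\le\delta_t$ for $i=1,2$, the first inequality gives $\rho_\alpha(e_i)\le0$. Theorem 3.1 gives $\rho_\alpha(e_1+e_2)\le0$. The second inequality then gives
$$\mathbb P(V_1+V_2>0)\le1-(1-t)^2=\delta_t+t^2.$$
Finally, $t=\frac12\big(1-\sqrt{1-2\delta_t}\big)$. $\square$

### D.3 Proof of Theorem 4.2

**(a)** For $\alpha\le1/e$, the set $\mathcal D_\alpha$ is compact and contains $\mathbb EY$ by (F2). If $y\in\mathcal D_\alpha$, log-concavity of survival functions puts $(1-t)y+t\,\mathbb EY$ in $\mathcal D_\beta$ with $\beta=\alpha^{1-t}e^{-t}$. Letting $t\downarrow0$ proves the required right-continuity for $\alpha<1/e$. The family is constant beyond that level.

If $\alpha^\star<\alpha\le1/e$, some $z\in\mathcal Z$ has $h_\alpha(z)\le\mathrm{VaR}_\alpha(z)\le T$. Thus $\bar\alpha\le\alpha^\star$. Since $\Psi_q$ is nondecreasing and tends to zero at zero, it remains to prove that, for $0<\alpha\le1/e$,
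$$\mathcal D_\alpha\subset\{y^\top z\le r\}\quad\Longrightarrow\quad\mathbb P(Y^\top z>r)\le\Psi_q(\alpha).$$

Assume $z\neq0$ and fix $r'>r$. The halfspace $\{y^\top z\ge r'\}$ misses $\mathcal D_\alpha$. By compactness, it misses the intersection of finitely many halfspaces $\{y^\top u_i\le\mathrm{VaR}_\alpha(u_i)\}$. These halfspaces have a common point, so Helly's theorem lets us keep only $q$ of them. Farkas' lemma gives $\lambda_i\ge0$ with
$$z=\sum_{i=1}^q\lambda_iu_i,\qquad\sum_{i=1}^q\lambda_i\mathrm{VaR}_\alpha(u_i)\le r'.$$
The variables $V_i=\lambda_i(Y^\top u_i-\mathrm{VaR}_\alpha(u_i))$ are jointly log-concave and satisfy $\mathbb P(V_i>0)\le\alpha$. Their sum is positive whenever $Y^\top z>r'$. So this event has probability at most $\Psi_q(\alpha)$. Let $r'\downarrow r$.

**(b)** Use Appendix D.2 with $n=q$, and fix $0<t_0<\min\{\varepsilon/q,\ 1/(q+1)\}$.

Suppose first that $h_\alpha(\mathbf 1)=1-t$ for some $\alpha>0$ and $t\in(0,t_0)$. Put $T=1-t$, and choose $y\in\mathcal U_\alpha$ with $y^\top\mathbf 1=T$. Since the vectors $z^{(i)}$ average to $\mathbf 1$, one of them has $y^\top z^{(i)}\ge T$. For $\eta>0$, let $\mathcal Z$ be the segment from $\mathbf 1$ to $(1+\eta)z^{(i)}$.

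The level $\alpha$ is feasible, so $h_{\bar\alpha}(z)\ge y^\top z$ for all $z$. Every $z\in\mathcal Z$ other than $\mathbf 1$ has $y^\top z>T$. The rule must therefore deploy $\mathbf 1$ with certificate $T$, and $R=1-(1-t)^q<\varepsilon$. Meanwhile,
$$0<\mathbb P(Y_i>T)\le\alpha^\star\le\mathbb P\big((1+\eta)Y^\top z^{(i)}>T\big)\longrightarrow\delta_t\quad(\eta\downarrow0).$$
The strict inequality (9) proves the claim for small $\eta$.

Otherwise, no value $h_\alpha(\mathbf 1)$, including $h_0(\mathbf 1)$, lies in $(1-t_0,1)$. Take $\mathcal Z=\{\mathbf 1\}$ and $T=1-t$ with $t<t_0$. Either no level is feasible or the certificate is at most $1-t_0$. So $R\ge1-(1-t_0)^q$, while $\alpha^\star=1-(1-t)^q$ tends to zero as $t\downarrow0$. The claim follows for small $t$. $\square$
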